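# Pattern-Oriented Sampling: A Short Proof of Optimality Under Dominant Spatial Correlation, and a Counterexample Without It

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ren, Zou, Chen, and Li (2022) state that a kernel-based test for a spatial signal has its best asymptotic local power when the $m$ observation sites in $\mathbb R^d$ are drawn from a density proportional to the squared signal. Under their moment and bandwidth conditions, we give a short proof for integrable correlation functions whose range $\lambda$ satisfies $m\lambda^d\to\infty$. An elementary matrix inequality and one bias–variance calculation replace the correlated noise by independent noise. The sampling density may vanish, so signals confined to a subregion are covered. The condition $m\lambda^d\to\infty$ is absent from the published statement, but we show by counterexample that it cannot be weakened.

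**KEYWORDS:** Kernel smoothing; Local power; Optimal sampling; Quadratic form; Spatial correlation

## 1. Introduction

### 1.1. Motivation and Model

A monitoring system that can read only a few of its sensors must decide where to look. Ren et al. (2022) formulate this question, at one time point, through the model

$$X_j=\mu(s_j)+e_j,\qquad j=1,\ldots,m. \tag{1}$$

The sites $s_j$ are drawn independently from a density $f$ on a compact set $\Gamma\subset\mathbb R^d$ of positive volume. The errors are correlated over distances of order $\lambda$, and the hypothesis $\mu\equiv0$ is tested with a kernel statistic. Their Theorem 1, on which their monitoring procedure is built, asserts that $f\propto\mu^2$ maximizes the asymptotic local power. That theorem is the subject of this article.

### 1.2. Challenges and Connections to Existing Works

The work lies in finding the limiting power. For independent errors this is classical (Hall 1984; de Jong 1987; Zheng 1996). With a correlation matrix $\Lambda$, the matrix $U$ of the statistic is replaced by $\Lambda^{1/2}U\Lambda^{1/2}$, whose entries are not explicit. Ren et al. (2022) treat this matrix directly. They use uniform bounds on row sums, a Bernstein inequality for U-statistics, a separate estimate for the diagonal, and a central limit theorem for quadratic forms, with several lemmas deferred to a supplement. We know of no other proof.

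There is also a difficulty with the statement. The published proof considers two cases, $m\lambda^d\to\infty$ and $m\lambda^d\to0$. In the second, it identifies the optimum through equality in a Cauchy–Schwarz bound that itself depends on $f$. This step is invalid, and the conclusion is false in that case.

The distinction between bounded and diverging $m\lambda^d$ is familiar in spatial asymptotics (Lahiri 2003). In the bounded case, Meilán-Vila et al. (2020) study a related test under mixing conditions and a Gaussian-type fourth-moment identity. Wiens (1991) and Biedermann and Dette (2001) study maximin designs for lack-of-fit tests, and Han et al. (2023) develop adaptive sampling for model checking.

### 1.3. Our Contribution

Our proof starts from the observation that if $\Lambda U$ is close to a symmetric matrix, then $\Lambda^{1/2}U\Lambda^{1/2}$ is close to the same matrix. An entry of $\Lambda U$ is a sum of conditionally independent terms, so its mean and variance are easy to compute. For integrable correlation with $m\lambda^d\to\infty$, the approximating matrix is a multiple of the ordinary kernel matrix. This one approximation gives the variance, removes the diagonal, and reduces asymptotic normality to the independent case. No uniform convergence, exponential inequality, or bound on the spectrum of $\Lambda$ is needed.

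We retain from Ren et al. (2022) the decomposition into noise, signal and cross terms, and the final use of the Cauchy–Schwarz inequality. None of their lemmas is used. Comparing matrix means entrywise in an eigenbasis is a standard device (see, e.g., Kapil et al. 2017). The martingale argument follows Hall (1984) and de Jong (1987), and is short here because the coefficients are nonnegative.

### 1.4. Organization

Section 2 states the optimality theorem and shows that its condition on $\lambda$ is necessary. Section 3 contains closing remarks, and the Appendix contains all proofs.

*Notations.* We write $\|\cdot\|_F$ and $\|\cdot\|_S$ for the Frobenius and spectral norms, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ for the $L^2$ norm. The volume of $\Gamma$ is $|\Gamma|$, the vector of ones is $\mathbf 1$, and $\mathcal S=(s_1,\ldots,s_m)$. Functions on $\Gamma$ are extended by zero. The standard normal distribution function is $\Phi$, with upper $\alpha$ quantile $z_\alpha$. Constants $C$ do not depend on $m$.

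## 2. Optimal Sampling Plan

### 2.1. Kernel-Based Tests

Let $K_h(\cdot)=h^{-d}K(\cdot/h)$. Define symmetric matrices $H$ and $U$, both with zero diagonal, by

$$H_{ij}=\frac{K_h(s_i-s_j)}{m-1},\qquad U_{ij}=\frac{H_{ij}}{\sqrt{f(s_i)f(s_j)}},\qquad i\ne j.$$

The statistic is $D_f=X^\top UX$. The conditions of Ren et al. (2022) are as follows.

**Assumption 1 (Sampling density).** On $\Gamma$, the density $f$ has a positive lower bound and a bounded derivative. We call such a density *admissible*.

**Assumption 2 (Covariance).** We have $e=\Lambda^{1/2}\varepsilon$, where the $\varepsilon_i$ are independent of each other and of $\mathcal S$, with mean zero and variance $\sigma^2>0$. The correlation matrix has entries $\Lambda_{ij}=\rho(\|s_i-s_j\|/\lambda)$. The function $\rho$ is continuous, nonnegative, nonincreasing and integrable on $[0,\infty)$, and $\rho(0)=1$.

**Assumption 3 (Moments).** The fourth moments of the $\varepsilon_i$ are uniformly bounded.

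**Assumption 4 (Kernel and bandwidth).** The kernel $K$ is a bounded, symmetric, Lipschitz probability density on $\mathbb R^d$. With $\eta_m=\max(1,m\lambda^d)$, we have $h\to0$ and $mh^d/(\eta_m\log m)\to\infty$.

Put $V=\Lambda^{1/2}U\Lambda^{1/2}$, so that $D_f=\varepsilon^\top V\varepsilon$ under the null hypothesis. The test rejects when

$$T_f=\frac{D_f-\sigma^2\operatorname{tr}V}{\sqrt2\,\sigma^2\|V\|_F}>z_\alpha .$$

Any asymptotically equivalent denominator gives the same limits. The local alternatives are

$$\mu(s)=\delta_m l(s),\qquad \delta_m=(mh^{d/2}/\eta_m)^{-1/2}, \tag{2}$$

where $l$ is twice continuously differentiable on $\Gamma$ and $\int l^2>0$. Write

$$f_*=\frac{l^2}{\int l^2},\qquad R=\int_{\mathbb R^d}\rho(\|v\|)\,dv .$$

**Remark 1.** Assumption 2 gives $R<\infty$ when $d=1$. For $d\ge2$, the published proof uses $R<\infty$ tacitly, in the display preceding its equation (A.3). The remaining case is degenerate. If $R=\infty$ and $m\lambda^d\to\infty$, the signal (2) changes $T_f$ by only $o_p(1)$ for every admissible $f$ (Proposition A.3).

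**Theorem 1.** *Suppose Assumptions 2–4 hold, $R<\infty$ and $m\lambda^d\to\infty$. For every bounded density $f$ on $\Gamma$, the test has asymptotic level $\alpha$, and under (2)*

$$\Pr(T_f>z_\alpha\mid\mathcal S)\xrightarrow{p}\Phi\{\theta(f)-z_\alpha\}, \tag{3}$$

*where*

$$\theta(f)=\frac{\int l^2f}{\sigma^2R\,(2\int K^2\int f^2)^{1/2}} .$$

*The limiting power is maximal if and only if $f=f_*$ almost everywhere, that is, $f\propto\mu^2$.*

The unconditional power has the same limit, by bounded convergence. The theorem includes all admissible densities. It also includes $f_*$ when the signal vanishes on part of $\Gamma$, in which case $f_*$ violates Assumption 1.

### 2.2. Necessity of the Condition on the Correlation Range

**Theorem 2.** *Suppose Assumptions 1–4 hold, $R<\infty$ and $m\lambda^d\to c<\infty$. If $c>0$, suppose also that $\varepsilon$ is Gaussian. Under (2), the limit (3) holds with $\theta$ replaced by*

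$$\theta_c(f)=\frac{\max(1,c)\int l^2f}{\sigma^2\{2\int K^2\int_\Gamma(1+cRf)^2\}^{1/2}} . \tag{4}$$

*If $l$ has no zero on $\Gamma$, then:*

*(i) $f_*$ is optimal among admissible densities with $\int f^2\le\int f_*^2$;*

*(ii) unless $l^2$ is almost everywhere constant, some admissible density has strictly greater limiting power than $f_*$.*

For example, take $\Gamma=[0,1]$, $l(s)=\sqrt{1+s}$, $\rho(x)=e^{-x}$, $\lambda=m^{-2}$ and $h=m^{-1/2}$. Then $c=0$, and the limiting power is strictly increasing in $\int l^2f$. This integral equals $14/9$ at $f_*$, but $19/12>14/9$ at $f(s)=s+1/2$.

Whenever $m\lambda^d$ does not tend to infinity, it has a convergent subsequence, along which part (ii) applies with Gaussian errors. Thus no weaker condition on $\lambda$ can replace the one in Theorem 1.

## 3. Concluding Remarks

In the settings of both theorems, $f_*$ is at least as good as uniform sampling, since the uniform density minimizes $\int f^2$. What fails in the setting of Theorem 2 is global optimality. We do not establish (4) for non-Gaussian errors when $0<c<\infty$; the Gaussian case suffices for the counterexample. The two-stage and sequential results of Ren et al. (2022) are not considered here.

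## Appendix: Proofs

Dividing $X$ and $l$ by $\sigma$, we take $\sigma=1$. Write $\eta=\eta_m$, $\delta=\delta_m$ and $\boldsymbol\mu=(\mu(s_1),\ldots,\mu(s_m))^\top$. Throughout, $f$ is bounded and $m$ is large. Of the rates in Assumption 4 we use only $h\to0$, $mh^d\to\infty$ and $\lambda/h\to0$.

We record three elementary facts. First, for a deterministic symmetric matrix $M$,

$$\operatorname{var}(\varepsilon^\top M\varepsilon)=2\sum_{i\ne j}M_{ij}^2+\sum_iM_{ii}^2\operatorname{var}(\varepsilon_i^2)\le C\|M\|_F^2. \tag{A.1}$$

Second, the densities cancel in $\mathbb EU_{12}^2$, and $\|K_h*\sqrt f\|_2\le\|\sqrt f\|_2=1$. Hence

$$\mathbb EU_{12}^2\le \frac{C}{m^2h^d},\qquad \mathbb E\|U\mathbf 1\|^2\le m^2\,\mathbb EU_{12}^2+m\|K_h*\sqrt f\|_2^2\le Cm. \tag{A.2}$$

In particular, $\|H\|_F\le C\|U\|_F=O_p(h^{-d/2})$.

Third, if $F\in L^2$ and $A_m$ are volume-preserving affine maps tending to the identity, then

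$$\|F\circ A_m-F\|_2\to0. \tag{A.3}$$

This is clear for continuous $F$ with compact support, and such functions are dense in $L^2$.

The first two lemmas remove the correlation.

**Lemma A.1.** *If $A$ is positive semidefinite and $U,B$ are symmetric, then*

$$\|A^{1/2}UA^{1/2}-B\|_F\le\sqrt2\,\|AU-B\|_F .$$

*Proof.* Work in an orthonormal eigenbasis of $A$, with eigenvalues $a_i$. Since $\sqrt{a_ia_j}$ lies between $a_i$ and $a_j$,

$$(\sqrt{a_ia_j}\,U_{ij}-B_{ij})^2\le(a_iU_{ij}-B_{ij})^2+(a_jU_{ji}-B_{ji})^2 .$$

Sum over $i$ and $j$. □

**Lemma A.2.** *Suppose $R<\infty$. Put $N=(\Lambda-I)U$ and $\nu=(m-2)\lambda^dR$. Then*

$$\mathbb E\|N-\nu H\|_F^2\le Cm\lambda^dh^{-d}+o(\eta^2h^{-d}).$$

*Proof.* Given $s_1,s_2$, the entry $N_{12}=\sum_{k\ge3}\Lambda_{1k}U_{k2}$ is a sum of iid terms. Let $\bar N_{12}$ be its conditional mean. Since $\mathbb E(\Lambda_{13}^2\mid s_2,s_3)\le C\lambda^d$, (A.2) gives

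$$m^2\,\mathbb E(N_{12}-\bar N_{12})^2\le m^3\,\mathbb E(\Lambda_{13}^2U_{32}^2)\le Cm\lambda^dh^{-d}. \tag{A.4}$$

For the bias, substitute $s_2=y$, $s_1=y+hu$ and $s_3=s_1+\lambda v$. With $F(u,y)=K(u)\sqrt{f(y)}$, we obtain

$$\sqrt{f(y)}\,(\bar N_{12}-\nu H_{12})=\frac{(m-2)\lambda^d}{(m-1)h^d}\int\rho(\|v\|)\,\Delta_v(u,y)\,dv,$$

where $\Delta_v(u,y)=F(u+\lambda v/h,\,y+hu+\lambda v)-F(u,y)$. Here $\|\Delta_v\|_2\le2\|F\|_2$, and $\|\Delta_v\|_2\to0$ for each $v$ by (A.3). Minkowski's inequality and dominated convergence give

$$m^2\,\mathbb E(\bar N_{12}-\nu H_{12})^2\le C\eta^2h^{-d}\Big(\int\rho(\|v\|)\|\Delta_v\|_2\,dv\Big)^2=o(\eta^2h^{-d}). \tag{A.5}$$

On the diagonal,

$$0\le N_{11}\le \frac{C}{mh^d\sqrt{f(s_1)}}\sum_{k\ge2}\frac{\Lambda_{1k}}{\sqrt{f(s_k)}} .$$

Given $s_1$, the summands are iid with first and second moments at most $C\lambda^d$. Also $\mathbb E\{1/f(s_1)\}\le|\Gamma|$. Therefore

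$$m\,\mathbb EN_{11}^2\le Cm\eta^2/(mh^d)^2=o(\eta^2h^{-d}). \tag{A.6}$$

Add (A.4)–(A.6). □

The next two lemmas are the usual ingredients for independent errors.

**Lemma A.3.** *(i) Let $J$ be $K$ or $K^2$, and let $J_h=h^{-d}J(\cdot/h)$. If $\varphi^2f$ is bounded, then in mean square*

$$\frac1{m(m-1)}\sum_{i\ne j}J_h(s_i-s_j)\varphi(s_i)\varphi(s_j)\to\int J\int\varphi^2f^2 .$$

*(ii) Consider a product of a fixed number of entries of symmetric matrices. Suppose each entry $M_{ij}$ is a function of $(s_i,s_j)$ with values in $[0,1]$, and $\mathbb E(M_{ij}\mid s_i)\le C/m$ for $i\ne j$. Form a graph with one vertex per index and one edge per factor. If it is connected, the sum of the product over all values of the indices has mean $O(m)$.*

*Proof.* (i) With $\psi=\varphi f$, the mean is $\int J(u)\int\psi(y+hu)\psi(y)\,dy\,du$. It has the stated limit by (A.3) and dominated convergence. Each summand has second moment $O(h^{-d})$, and summands with disjoint indices are independent. The variance is therefore $O\{1/(mh^d)\}$.

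(ii) Group the terms according to which indices coincide. A group with $r$ distinct values has at most $m^r$ terms and a connected graph on $r$ vertices. Keep the factors on a spanning tree, bound the others by 1, and integrate out the leaves one at a time. Each term has mean at most $(C/m)^{r-1}$. □

**Lemma A.4.** *Let $B=B_m$ be deterministic and symmetric, with nonnegative entries and zero diagonal. If $\operatorname{tr}B^4/\|B\|_F^4\to0$, then $\varepsilon^\top B\varepsilon/(\sqrt2\|B\|_F)$ converges in law to $\mathcal N(0,1)$.*

*Proof.* We use the martingale central limit theorem (Billingsley 1995, Theorem 35.12) in its Lyapunov form. It says that the row sums of a martingale difference array $\xi_j$ converge in law to $\mathcal N(0,1)$ if the sum of the conditional variances tends to 1 in probability and $\sum_j\mathbb E\xi_j^4\to0$.

Scale $B$ so that $2\|B\|_F^2=1$, and let $L$ be its lower triangular part. Then $\varepsilon^\top B\varepsilon$ is the sum of the martingale differences $\xi_j=2\varepsilon_j(L\varepsilon)_j$. Their conditional variances sum to $4\varepsilon^\top L^\top L\varepsilon$, which has mean 1. Since $0\le L^\top L\le B^2$ entrywise, (A.1) bounds its variance by $C\operatorname{tr}B^4\to0$. Finally,

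$$\sum_j\mathbb E\xi_j^4\le C\sum_j\Big(\sum_iB_{ji}^2\Big)^2\le C\operatorname{tr}B^4\to0. \qquad\square$$

One argument now covers both cases considered by Ren et al. (2022).

**Proposition A.1.** *Suppose Assumptions 2–4 hold and $R<\infty$. Assume either*

*(a) $m\lambda^d\to\infty$ and $f$ is bounded, and put $g=R$; or*

*(b) $m\lambda^d\to0$ and $f$ is admissible, and put $g=1/f$.*

*Let $\kappa^2=2\int K^2\int_\Gamma g^2f^2$. Under (2), with $l\equiv0$ also allowed,*

$$\Pr(T_f>z_\alpha\mid\mathcal S)\xrightarrow{p}\Phi\Big(\kappa^{-1}\int l^2f-z_\alpha\Big).$$

*Proof.* Let $B_{ij}=\sqrt{g(s_i)g(s_j)}\,H_{ij}$, so that $B=RH$ in case (a) and $B=U$ in case (b). In both cases $m\lambda^d/\eta^2\to0$ and $\|(U+\nu H)/\eta-B\|_F=o_p(h^{-d/2})$. Since $\Lambda U=U+N$, Lemma A.2 and then Lemma A.1 give

$$\|\Lambda U/\eta-B\|_F=o_p(h^{-d/2}),\qquad\|V/\eta-B\|_F=o_p(h^{-d/2}). \tag{A.7}$$

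By the two parts of Lemma A.3,

$$2h^d\|B\|_F^2\xrightarrow{p}\kappa^2,\qquad \operatorname{tr}B^4\le\frac{C}{mh^d}\sum_{i,j,k,n}H_{ij}H_{jk}H_{kn}=O_p(h^{-d}). \tag{A.8}$$

Because $\eta h^{-d/2}=m\delta^2$, the denominator of $T_f$ is $m\delta^2\{\kappa+o_p(1)\}$. Its numerator is

$$(\varepsilon^\top V\varepsilon-\operatorname{tr}V)+\boldsymbol\mu^\top U\boldsymbol\mu+2\boldsymbol\mu^\top U\Lambda^{1/2}\varepsilon. \tag{A.9}$$

*Noise term.* By (A.1) and (A.7), it equals $\eta\,\varepsilon^\top B\varepsilon+o_p(m\delta^2)$. By (A.8), $\operatorname{tr}B^4/\|B\|_F^4\to0$ in probability. Apply Lemma A.4 conditionally on $\mathcal S$, along subsequences where this convergence is almost sure. It shows that the conditional law of the standardized noise term tends to $\mathcal N(0,1)$ in probability.

*Signal term.* Lemma A.3(i), with $\varphi=l/\sqrt f$ on $\{f>0\}$, gives $\boldsymbol\mu^\top U\boldsymbol\mu/(m\delta^2)\xrightarrow{p}\int l^2f$.

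*Cross term.* By (A.7) and (A.8),

$$\|\Lambda U\|_S\le\eta(\operatorname{tr}B^4)^{1/4}+\|\Lambda U-\eta B\|_F=o_p(m\delta^2).$$

By (A.2), $\|U\boldsymbol\mu\|\,\|\boldsymbol\mu\|=O_p(m\delta^2)$. The cross term therefore has conditional mean zero and conditional variance

$$4\boldsymbol\mu^\top U\Lambda U\boldsymbol\mu\le4\|U\boldsymbol\mu\|\,\|\Lambda U\|_S\|\boldsymbol\mu\|=o_p(m^2\delta^4).$$

Slutsky's lemma completes the proof. □

**Proof of Theorem 1.** Case (a) of Proposition A.1 gives the level and the limit (3). By the Cauchy–Schwarz inequality, $\int l^2f/\|f\|_2\le\|l^2\|_2$. The right side does not depend on $f$, and equality holds exactly when $f=f_*$ almost everywhere. □

The proof of Theorem 1 is now complete. The rest of the Appendix shows why its conditions on $\lambda$ and $R$ are present.

**Proposition A.2.** *Under the hypotheses of Theorem 2 with $c>0$, the limit (3) holds with $\theta_c$ in place of $\theta$.*

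*Proof.* Lemma A.3(ii) now applies to both $\Lambda$ and $U$, and $U_{ij}\le b:=C/(mh^d)$. Expand $\operatorname{tr}V^k=\operatorname{tr}\{(\Lambda U)^k\}$ as a sum over closed walks, and bound one factor $U_{ij}$ in each walk by $b$. Only pairs of walks sharing an index contribute to a variance. Hence

$$\mathbb E\operatorname{tr}V^4=O(mb)=O(h^{-d}),\qquad\operatorname{var}(\operatorname{tr}V^2)=O(mb^2)=o(h^{-2d}).$$

To find the mean of $\operatorname{tr}V^2=\operatorname{tr}\{(U+N)^2\}$, note that

$$m^2\,\mathbb E|\operatorname{cov}(N_{12},N_{21}\mid s_1,s_2)|\le m^3\,\mathbb E\{\Lambda_{13}U_{32}(\Lambda_{23}U_{31}+\Lambda_{24}U_{41})\}\le C(mb^2+b),$$

which is $o(h^{-d})$. Together with (A.5), (A.6) and the Cauchy–Schwarz inequality, this gives

$$h^d\,\mathbb E\operatorname{tr}V^2=h^d\,\mathbb E\|U+\nu H\|_F^2+o(1)\to\int K^2\int_\Gamma(1+cRf)^2 .$$

For the last step, expand the square and use Lemma A.3(i) with $\varphi=1/f$, $1/\sqrt f$ and $1$. By the variance bound, $h^d\|V\|_F^2$ has the same limit in probability.

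Given $\mathcal S$, the noise term in (A.9) has the law of $\sum_ia_i(Z_i^2-1)$, where the $a_i$ are the eigenvalues of $V$ and the $Z_i$ are independent standard normal variables. Lyapunov's theorem applies because $\operatorname{tr}V^4/\|V\|_F^4=O_p(h^d)$. The signal term is as before. By Lemma A.3(ii), the cross term has conditional variance $O_p(m\delta^2)=o_p(h^{-d})$. Since $\eta\to\max(1,c)$, the result follows. □

**Proof of Theorem 2.** Formula (4) follows from Propositions A.1(b) and A.2. Up to a positive constant,

$$\theta_c(f)=\frac{\int f_*f}{(a_0+a_1\|f\|_2^2)^{1/2}},\qquad a_0=|\Gamma|+2cR>0,\quad a_1=c^2R^2 .$$

Part (i) follows because $\int f_*f\le\|f_*\|_2\|f\|_2$ and $x/(a_0+a_1x^2)^{1/2}$ increases with $x$.

For part (ii), put $q=\int f_*^2$ and $w=q-1/|\Gamma|$, which is positive because $f_*$ is not almost everywhere constant. The density $f_t=f_*+t(f_*-1/|\Gamma|)$ is admissible for small $t>0$. It satisfies $\int f_*f_t=q+tw$ and $\int f_t^2=q+2tw+t^2w$. Therefore

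$$\frac{d}{dt}\log\theta_c(f_t)\Big|_{t=0}=\frac{a_0w}{q(a_0+a_1q)}>0. \qquad\square$$

**Proposition A.3.** *Suppose Assumptions 1–4 hold, $R=\infty$ and $m\lambda^d\to\infty$. Under (2), the values of $T_f$ computed from $\boldsymbol\mu+e$ and from $e$ differ by $o_p(1)$.*

*Proof.* Replace $\rho$ by $\rho\,\mathbb I_{[0,t]}$, obtaining a matrix $\Lambda_t$ and a finite integral $R_t$. Lemma A.2 applies to $\Lambda_t$, since its proof uses neither continuity of $\rho$ nor positive semidefiniteness. All entries are nonnegative, so

$$\|V\|_F^2=\operatorname{tr}\{(\Lambda U)^2\}\ge\operatorname{tr}\{(\Lambda_tU)^2\}=m^2\delta^4\Big\{R_t^2\int K^2\int f^2+o_p(1)\Big\}.$$

Letting $t\to\infty$ shows that $m\delta^2=o_p(\|V\|_F)$. Thus the signal term in (A.9) is negligible.

Put $\tau=m\int_{\|x\|\le\operatorname{diam}\Gamma}\rho(\|x\|/\lambda)\,dx$, which tends to infinity. Lemma A.3(ii), applied to $\Lambda/\tau$ and $U$, gives

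$$\mathbf 1^\top\Lambda\mathbf 1=O_p(m\tau),\qquad \boldsymbol\mu^\top U\Lambda U\boldsymbol\mu=O_p(m\delta^2\tau).$$

For the cross term it therefore suffices to prove $\tau=O_p(\|V\|_F)$.

By Lebesgue's density theorem, there is a set $G\subset\Gamma$ of positive volume such that $\Gamma$ fills at least a fixed fraction of every ball with center in $G$ and radius at most $\operatorname{diam}\Gamma$. Put $z=\Lambda\mathbf 1$. Since $\rho$ is nonincreasing and $f$ is bounded below, there is $a>0$ such that $\mathbb E(z_i\mid s_i)\ge2a\tau$ whenever $s_i\in G$. Also $\operatorname{var}(z_i\mid s_i)\le C\tau$.

By Chebyshev's inequality, only $o_p(m)$ indices have $s_i\in G$ and $z_i<a\tau$. By (A.2) and the Cauchy–Schwarz inequality, their rows of $U$ have total sum $o_p(m)$. Lemma A.3(i), with $\varphi=\mathbb I_G/\sqrt f$, now gives

$$\|V\|_F\;\mathbf 1^\top\Lambda\mathbf 1\ge(\Lambda^{1/2}\mathbf 1)^\top V\Lambda^{1/2}\mathbf 1=z^\top Uz\ge a^2\tau^2m\Big\{\int_Gf+o_p(1)\Big\}.$$

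Hence $\tau=O_p(\|V\|_F)$. □
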